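# The Local Power Envelope of Exact Goodness-of-Fit Tests for Gaussian Graphical Models on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable sampling gives exact goodness-of-fit tests for Gaussian graphical models. The residual rotation sampler of Lin, Li, Tian and Huang stops moving once the degrees of the null graph reach the sample size. We determine how much further any exchangeable sampler can go on a typical graph. We take $n+1$ observations and a uniformly random null graph on $p$ nodes with average degree $(c+o(1))n$, where $\log n\ll\log p\ll n$. The alternative is a specified local perturbation of independence, dense or sparse, fixed before the graph is drawn. Relative to an oracle that knows the nuisance parameters, the best exact test has asymptotic efficiency $1$ for $c\le1$, $c(2-c)$ for $1\le c\le2$, and $0$ for $c\ge2$. The bound covers every exchangeable sampler and every statistic, and exact co-sufficient sampling attains it for $c<2$. The proof also gives the Bayes-optimal error for completing a rank-$n$ Wishart matrix from noiseless entries in the same regime.

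## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence through zeros of the precision matrix. For a graph $G$ on $[p]=\{1,\dots,p\}$, the model is

$$
\mathcal M_G=\{\mathbf N_p(\mu,\Omega^{-1}):\ \mu\in\mathbb R^p,\ \Omega\succ0,\ \Omega_{ij}=0\text{ if }i\ne j\text{ and }ij\notin G\}.
$$

This paper studies how much power is lost by requiring a goodness-of-fit test of $\mathcal M_G$ to be exact, when the degrees of $G$ are comparable to the sample size.

### 1.1 Motivation

Lin et al. (2023) test $\mathcal M_G$ by comparing the data with exchangeable copies. Their Monte Carlo goodness-of-fit (MC-GoF) test builds the copies by *residual rotation*, which regresses a column on its neighbours and rotates the residual at random. They point out that the test can be run with degrees as large as half the sample size. They prove rate-optimality for clique-star graphs and leave other null graphs for future work.

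Each neighbour removes one dimension from the residual. The rotations therefore shrink as the degrees grow, and they stop when the degrees reach the sample size. Nodewise regression tests lose their degrees of freedom in the same way. One might conclude that this loss is the price of exactness.

For typical graphs and alternatives near independence, we show that it is not. At the degree where residual rotation stops, conditioning on the sufficient statistic still costs no local power. The unavoidable loss begins at that degree, follows a parabola, and is complete at twice that degree.

### 1.2 Problem formulation

The data matrix $\mathbf X$ has $n+1$ i.i.d. rows, so $n$ degrees of freedom remain after centring. An *exchangeable sampler* is any randomised rule producing copies such that $\mathbf X,\widetilde{\mathbf X}^{(1)},\dots,\widetilde{\mathbf X}^{(M)}$ are exchangeable under every distribution in $\mathcal M_G$. For a statistic $T$ and a fixed $\alpha\in(0,1)$, the Monte Carlo test rejects when

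$$
\mathrm{pVal}=\frac1{M+1}\Big(1+\sum_{k=1}^M\mathbf 1\{T(\widetilde{\mathbf X}^{(k)})\ge T(\mathbf X)\}\Big)\le\alpha. \tag{1.1}
$$

We consider the local alternatives

$$
P_H=\mathbf N_p\big(0,(I-H/\sqrt n)^{-1}\big),\qquad H=H^\top,\quad H_{ii}=0,\quad \sum_{i<j}H_{ij}^2=b^2, \tag{1.2}
$$

where $b>0$ is fixed and $H=H_n$ is any deterministic sequence. The signal may sit in one entry or be spread over all of them. The sampler and the statistic may depend on $G$ and $H$.

The Neyman–Pearson test of the simple null $\mathbf N_p(0,I)$ against $P_H$ has limiting power $\Phi(b-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. We say that a test has *efficiency* $\eta$ if its limiting power is $\Phi(b\sqrt\eta-z_\alpha)$. Such a test matches the oracle run on a fraction $\eta$ of the observations.

The null graph is typical in the following sense.

**Condition 1.** The graph $G$ is uniformly distributed over the graphs on $[p]$ with $m$ edges, independently of the data. As $n\to\infty$,

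$$
\frac{2m}{np}\to c\in(0,\infty),\qquad \frac{\log p}{\log n}\to\infty,\qquad \frac{\log p}{n}\to0 .
$$

### 1.3 Main contributions

Our results hold under Condition 1 and involve the function

$$
\eta(c)=\begin{cases}1,&c\le1,\\ c(2-c),&1\le c\le2,\\ 0,&c\ge2.\end{cases}
$$

1. Section 2 finds what is left of a sample covariance after conditioning on the sufficient statistic, when the variables are independent. A fraction $\eta(c)$ of its variance remains, and the conditional distribution is asymptotically normal.

2. Section 3 shows that no exchangeable sampler, with any statistic and any number of copies, has efficiency above $\eta(c)$ against (1.2).

3. Exact co-sufficient sampling attains $\eta(c)$ for every $c<2$, whereas residual rotation has no power for $c>1$. In this setting the degree range of the MC-GoF test can therefore be doubled, and no more than doubled.

Section 4 discusses the limits of these results. The curve $\eta$ has appeared in non-rigorous calculations for related matrix estimation problems, which Appendix A reviews with other earlier work. All proofs are in Appendix B.

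## 2 The Conditional Distribution

In this section the population is $\mathbf N_p(0,I)$. Write the centred columns of $\mathbf X$ in an orthonormal basis of $\mathbf 1^\perp$. This gives i.i.d. vectors $x_1,\dots,x_p\sim\mathbf N_n(0,I)$, independent of the sample mean. Put $x=(x_1,\dots,x_p)$ and

$$
Y_{ij}=\frac{x_i^\top x_j}{\sqrt n}\quad(i\ne j),\qquad Y_{ii}=\frac{\|x_i\|^2-n}{\sqrt{2n}} .
$$

The variables $Y_{ij}$, $i\le j$, are centred and uncorrelated, with unit variance and with moments of each order bounded in $n$.

Let $Y_G$ collect the $p$ variables $Y_{ii}$ and the $m$ variables $Y_{ij}$ with $ij\in G$. The sufficient statistic $\Psi$ of $\mathcal M_G$ is equivalent to $Y_G$ together with the sample mean. Define

$$
\widehat Y_{ij}=\mathbb E[Y_{ij}\mid G,Y_G],\qquad R_{ij}=Y_{ij}-\widehat Y_{ij},\qquad R_H=\sum_{i<j}H_{ij}R_{ij},
$$

and define $Y_H$ and $\widehat Y_H$ in the same way as $R_H$.

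**Theorem 1.** *Suppose Condition 1 holds, and let $f$ be a uniformly random non-edge of $G$.*

*(a) $\mathbb E R_f^2\to\eta(c)$.*

*(b) If $c<2$, the total variation distance between $\mathbf N(0,\eta(c))$ and the conditional law of $R_f$ given $(G,f,Y_G)$ tends to zero in probability.*

*(c) For every sequence $H$ as in (1.2), the conditional law of $R_H$ given $(G,Y_G)$ converges weakly, in probability, to $\mathbf N(0,b^2\eta(c))$.*

Part (a) is also a result on matrix completion. Given the diagonal and $m$ random entries of a $p\times p$ Wishart matrix of rank $n$, the best predictor of another entry has relative mean squared error tending to $\eta(c)$.

The upper bound on this error comes from an estimator built on trees in $G$. The lower bound is harder, because exact observations might reveal far more than slightly noisy ones. It rests on the following bound, in which $h_G$ denotes differential entropy with $G$ held fixed.

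**Proposition 1.** *Suppose Condition 1 holds with $c<2$. Then*

$$
\frac{h_G(Y_G)}{np}\ \ge\ \frac14\int_0^c\log\big(2\pi e\,\eta(y)\big)\,dy-o_P(1).
$$

To prove it, we reveal $x$ gradually through a Gaussian channel and add up the information that $Y_G$ carries at each resolution. The tree estimator handles bounded resolutions. Linearisation handles all finer ones, once the small singular values of the Jacobian of $x\mapsto Y_G$ are controlled. The total equals the largest entropy that the variance upper bound permits. This forces that bound to be tight and the conditional law to be normal.

## 3 Power Analysis

### 3.1 Setup and Framework

A possibly randomised test is *similar* if it rejects with probability exactly $\alpha$ under every distribution in $\mathcal M_G$. Define the power envelope

$$
\beta^*(G,H)=\sup\{\mathbb E_{P_H}\phi:\ \phi\text{ is similar for }\mathcal M_G\}.
$$

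Power is computed with $G$ fixed, so $\beta^*(G,H)$ is random only through $G$. The following standard observation brings all exchangeable samplers under this envelope.

**Proposition 2.** *For every graph $G$, exchangeable sampler, statistic $T$ and number of copies $M$, the test (1.1) has power at most $\beta^*(G,H)$ against $P_H$.*

By *co-sufficient sampling* we mean drawing the copies independently from the null conditional law of $\mathbf X$ given $\Psi$.

### 3.2 Theoretical Results

**Theorem 2.** *Suppose Condition 1 holds, and let $H$ be any sequence as in (1.2).*

*(a) In probability,*

$$
\beta^*(G,H)\ \longrightarrow\ \Phi\big(b\sqrt{\eta(c)}-z_\alpha\big).
$$

*(b) If $c<2$ and $M\to\infty$, the power of the test (1.1) with co-sufficient sampling and $T=Y_H$ converges in probability to the same limit.*

**Corollary 1.** *Suppose Condition 1 holds with $1<c<2$. With probability tending to one, $G$ is such that the test (1.1) with residual rotation never rejects, whatever the statistic, the update order and the numbers of sweeps and copies. The test in Theorem 2(b) has efficiency $c(2-c)$ against (1.2).*

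For example, at average degree $1.5n$ every nodewise regression fits perfectly, yet an exact test has efficiency $3/4$.

**Remark 1.** Suppose the only nonzero entries of $H$ are $H_{12}=H_{21}=b$. Then variables 1 and 2 are independent of the rest, and adjusting for $k$ other columns leaves a correlation test with $k$ fewer degrees of freedom. The one-sided nodewise regression test, as in Verzelen and Villers (2009), thus has efficiency $1-c$ for $c<1$. The $t$-test that adjusts for both neighbourhoods has efficiency $1-2c$ for $c<1/2$. By Theorem 2, exactness requires neither loss.

## 4 Discussion

The two transitions have different causes. At $c=1$ the sufficient statistic begins to predict the sample covariances off the graph. At $c=2$ its dimension reaches that of the data, to first order.

Four restrictions should be kept in mind.

- The envelope is computed near independence. Other nuisance parameters may give other curves.
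- The upper bound applies to omnibus statistics, but the test attaining it uses the direction $H$. It also uses exact conditional draws, and we do not give an efficient algorithm for them.
- The bound covers similar tests and all Monte Carlo tests with exchangeable copies. It does not cover arbitrary conservative tests.
- The tree arguments need $p$ to grow faster than every power of $n$. The regime where $p$ is proportional to $n$ is not treated.

# Appendix

## Notation

Put $N=np$ and $D=m+p$, so that $x\in\mathbb R^N$, $Y_G\in\mathbb R^D$ and $D/N\to c/2$. The neighbourhood of node $i$ is $N_i$. We write $I(\cdot\,;\cdot)$ for mutual information and $\operatorname{mmse}(A\mid B)=\mathbb E\|A-\mathbb E[A\mid B]\|^2$. A subscript $G$ means that the graph is held fixed. The population is $\mathbf N_p(0,I)$ unless stated otherwise.

## A Connections with existing works

### A.1 Exact tests and rigidity

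The Markov chain construction of exchangeable copies is due to Besag and Clifford (1989). Barber and Janson (2022) discuss the loss of power that occurs when a sufficient statistic nearly determines the data. Theorem 2 computes this loss for a family of GGMs. The theory of Lin et al. (2023) gives separation rates for unknown directions on clique-star graphs, where the conditional law is explicit. We know of no earlier power envelope in the range $1<c<2$.

Peled and Peleg (2024) prove that a random graph of average degree $d$, with $\log p\ll d\ll\sqrt p$, is globally rigid up to dimension $(1/2+o(1))d$. Through the Euclidean–spherical correspondence of Connelly and Whiteley (2010), this already accounts for the range $c>2$, and we claim no novelty for that range. Failure of rigidity for $c<2$ shows that some randomness remains, but does not bound its amount.

### A.2 Matrix completion and matrix sensing

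Kabashima et al. (2014) and Saade et al. (2015) use methods of statistical physics to predict separate thresholds for detection and for exact completion. Maillard et al. (2024) derive, by the replica method, the optimal error for a Wishart matrix under quadratic Gaussian measurements. The small-rank limit of their noiseless formula is the curve $\eta$.

Xu et al. (2025) prove a version of that formula for positive noise and rank proportional to dimension. Their measurements must satisfy a uniform central limit theorem, which single entries do not. Bordenave et al. (2020) analyse spectral estimators from very few entries. To our knowledge, Theorem 1(a) is the first proof of the Bayes-optimal curve for noiseless entries.

### A.3 Proof techniques

Proving optimality of an iterative estimator by integrating its error is the area argument of Méasson et al. (2008) and Deshpande and Montanari (2014). Lemmas 2 and 3 carry that argument to exact quadratic observations. Local methods for ranks appear in Bordenave et al. (2011) and, for rigidity matrices in fixed dimension, in Peled (2026). The proof of Theorem 1(c) uses the counting argument for the cut norm (Lovász, 2012) and the two-copy criterion of Hoeffding (1952).

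## B Proofs

### B.1 Standard facts

Let $Z_t=tx+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^N$ independent of everything else. Given $Z_t$, the vector $x$ is normal with mean $Z_t/(1+t)$ and covariance $I/(1+t)$.

**(F1)** If $(x,V)$ is independent of $B$ and $0\le s<t$, then

$$
I(V;Z_t\mid Z_s)=\frac12\int_s^t\Big[\frac N{1+u}-\operatorname{mmse}(x\mid V,Z_u)\Big]du .
$$

This is the identity of Guo et al. (2005), applied to both terms of $I(V;Z_t)=I(x;Z_t)-I(x;Z_t\mid V)$.

**(F2)** Let $W$ have $\lfloor\gamma n\rfloor$ i.i.d. rows, either $\mathbf N_n(0,I/n)$ or uniform on the unit sphere. For fixed $a_0,a_1>0$, the quantity $n^{-1}\operatorname{tr}(a_0I+a_1W^\top W)^{-1}$ converges in probability to the positive root $s=s_\gamma(a_0,a_1)$ of

$$
1/s=a_0+\gamma a_1/(1+a_1s)
$$

(Marchenko and Pastur, 1967). This root is continuous in all its arguments and decreasing in $a_1$.

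**(F3)** If $F$ is a nonzero polynomial of degree at most $k$ in a Gaussian vector, then $\mathbb P(|F|^{1/k}\le\varepsilon\,\mathbb E|F|^{1/k})\le C\varepsilon$ for an absolute constant $C$ (Carbery and Wright, 2001, Theorem 8).

**(F4)** A $k\times n$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+r$ and, if $k\le n$, least singular value at least $\sqrt n-\sqrt k-r$. Each bound fails with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001). If $g$ is standard normal and $0\preceq A\preceq I$, then $\mathbb P(g^\top Ag<\frac12\operatorname{tr}A)\le e^{-\operatorname{tr}A/16}$ (Laurent and Massart, 2000, Lemma 1).

**(F5)** Under Condition 1, the degrees of $G$ are uniformly $(c+o_P(1))n$. For fixed $\ell$ and $\gamma<c$, with probability tending to one, two given nodes are roots of disjoint complete $\lfloor\gamma n\rfloor$-ary trees of depth $\ell$ in $G$. The same holds for the endpoints of a random non-edge.

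The first claim of (F5) follows from hypergeometric tail bounds and $\log p=o(n)$. For the second, any $k$ given pairs are all edges with probability at most $(m/\binom p2)^k$. Hence the two balls of radius $\ell$ meet or contain a cycle with probability at most $n^{O(\ell)}/p\to0$. The last claim holds because all but a vanishing fraction of pairs are non-edges.

### B.2 Proof of Proposition 1

We use three lemmas, proved in Section B.5. For $t>0$ and $c<2$, let $q(c,t)$ be the unique root in $(0,1)$ of

$$
\frac{t(1-q)}q+\frac c{1+q}=1. \tag{B.1}
$$

Put $q(c,t)=1$ for $c\ge2$. The left side of (B.1) decreases strictly from $\infty$ to $c/2$. It follows that $q$ is continuous in $c$, that $1-q(c,t)^2\le\eta(c)$, and that $q(c,0+)=(c-1)_+$ for $c<2$.

**Lemma 1.** *Under Condition 1, for fixed $t>0$ and $q=q(c,t)$,*

$$
N^{-1}\operatorname{mmse}_G(x\mid Y_G,Z_t)\le1-q+o_P(1),\qquad \operatorname{mmse}(Y_f\mid G,f,Y_G,Z_t)\le1-q^2+o(1).
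$$

Let $J=J(x)$ be the $D\times N$ Jacobian of $x\mapsto Y_G$. It is linear in $x$, and its rows are

$$
r_{ij}=\frac{e_i\otimes x_j+e_j\otimes x_i}{\sqrt n}\quad(ij\in G),\qquad r_{ii}=\sqrt{2/n}\;e_i\otimes x_i .
$$

For $c<2$ put $\rho_*=1-c/2$ and $\chi=\frac c2\log(2\rho_*)-\frac c2-\log\rho_*$.

**Lemma 2.** *Suppose Condition 1 holds with $c<2$, and let $\kappa=\rho_*/500$. With probability tending to one over $(G,x)$, the matrix $JJ^\top$ is invertible,*

$$
\operatorname{tr}(JJ^\top)^{-1}\le D/\kappa,\qquad\text{and}\qquad \log\det JJ^\top\ge N(\chi-o(1)).
$$

**Lemma 3.** *Let $G$ be any graph for which $\det JJ^\top$ is not the zero polynomial. For every $\tau>0$,*

$$
h_G(Y_G)\ge I_G(Y_G;Z_\tau)+\frac D2\log\frac{2\pi e\,\tau}{(1+\tau)^2}+\frac12\mathbb E_G\big[2\log\det JJ^\top-\log\det(JJ^\top+I/\tau)\big].
$$

*Proof of Proposition 1.* Fix $\tau\ge1$. We bound the first and last terms in Lemma 3.

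**Step 1: the mutual information.** With $q=q(c,t)$, define

$$
j(t)=\frac c4\log(1-q^2)+\frac{t(1-q)}2-\frac q2-\frac12\log(1-q).
$$

The partial derivative of this expression in $q$ vanishes by (B.1), so $j'(t)=(1-q)/2$. By (F1), Lemma 1 and dominated convergence,

$$
N^{-1}I_G(Y_G;Z_\tau)\ge\tfrac12\log(1+\tau)-j(\tau)+j(0+)-o_P(1). \tag{B.2}
$$

The value $j(0+)$ is zero for $c\le1$. For $1<c<2$ its derivative in $c$ is $\frac14\log(1-(c-1)^2)$. Hence $j(0+)=\frac14\int_0^c\log\eta(y)\,dy$.

As $\tau\to\infty$, (B.1) gives $q\to1$ and $\tau(1-q)\to\rho_*$. Therefore

$$
j(\tau)-\Big(\frac12-\frac c4\Big)\log\tau\ \longrightarrow\ \frac\chi2. \tag{B.3}
$$

**Step 2: the determinants.** By Markov's inequality, for all but a vanishing fraction of graphs, the event in Lemma 2 has probability $1-o(1)$ over $x$. Fix such a graph. On this event the bracket in Lemma 3 is at least

$$
\log\det JJ^\top-\tau^{-1}\operatorname{tr}(JJ^\top)^{-1}\ge N\chi-\frac D{\kappa\tau}-o(N).
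$$

It remains to control the complementary event. The polynomial $F=\det JJ^\top$ has degree $2D$. On the event of Lemma 2 we have $F^{1/D}\ge\kappa$, since a geometric mean is at least the harmonic mean. Thus (F3) gives

$$
\mathbb P_G(D^{-1}\log F\le-s)\le C_\kappa e^{-s/2}\qquad(s>0).
$$

Also $D^{-1}\log\det(JJ^\top+I/\tau)\le\log(1+\operatorname{tr}(JJ^\top)/D)$, and $\mathbb E_G\operatorname{tr}JJ^\top=2D$. So the negative part of the bracket has $L^2$ norm $O(D)$. By Cauchy–Schwarz, the complementary event lowers the expectation by at most $o(N)$.

**Step 3.** Insert these bounds in Lemma 3, let $n\to\infty$, and then let $\tau\to\infty$. By (B.2) and (B.3), the multiples of $\log\tau$ cancel, and so do the two terms $\chi/2$. What remains is $j(0+)+\frac c4\log(2\pi e)$, which is the stated bound. ∎

### B.3 Proof of Theorem 1

List all pairs in a uniformly random order $f_1,f_2,\dots$, independent of $x$. Let $G_k=\{f_1,\dots,f_k\}$, so that we may take $G=G_m$ and $f=f_{m+1}$. Let $\mathcal F_k$ be generated by the order and $Y_{G_k}$, and put

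$$
V_k=\operatorname{mmse}(Y_{f_{k+1}}\mid\mathcal F_k).
$$

Then $V_m=\mathbb ER_f^2$. By symmetry of the order, $1=V_0\ge V_1\ge\cdots$.

**Step 1: the variance upper bound.** We show that

$$
\limsup V_k\le\eta(y)\qquad\text{whenever }2k/N\to y>0. \tag{B.4}
$$

Fix $t>0$ and $0<\delta<y/2$. The chain rule gives

$$
\sum_l I(Y_{f_{l+1}};Z_t\mid\mathcal F_l)\le I(x;Z_t)\le Nt/2 .
$$

So for some $l\in[k-\delta N,k]$ the summand is at most $t/\delta$. Put

$$
A=\mathbb E[Y_{f_{l+1}}\mid\mathcal F_l,Z_t]-\mathbb E[Y_{f_{l+1}}\mid\mathcal F_l].
$$

Truncation at level $K$ and Pinsker's inequality give $\mathbb E|A|\le2K\sqrt{t/\delta}+2/K$ for every $K>0$. Since $\mathbb EA^4$ is bounded, Hölder's inequality yields $\mathbb EA^2\le C(t/\delta)^{1/6}$.

Now apply Lemma 1 to $G_{\lceil k-\delta N\rceil}$, of which $f_{l+1}$ is a uniform non-edge:

$$
V_k\le V_l=\operatorname{mmse}(Y_{f_{l+1}}\mid\mathcal F_l,Z_t)+\mathbb EA^2\le\eta(y-2\delta)+C(t/\delta)^{1/6}+o(1).
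$$

Letting $t\to0$ and then $\delta\to0$ proves (B.4). In particular, part (a) holds for $c\ge2$.

**Step 2: normality of one entry.** Let $c<2$. We prove a stronger form of (b), which is needed for (c).

Let $x'$ be a conditionally independent copy of $x$ given $(G,Y_G)$, drawn without reference to the rest of the order. Let $U$ be any function of $(G,x,x')$ taking at most $4^p$ values. Let $\mathcal H$ be generated by $\mathcal F_m$, $x'$ and $U$. We claim that

$$
\mathbb E\,d_{\rm TV}\big(\mathcal L(R_f\mid\mathcal H),\ \mathbf N(0,\eta(c))\big)\to0. \tag{B.5}
$$

Fix $c'\in(c,2)$ and put $m'=\lfloor c'N/2\rfloor$. By Proposition 1 there is a set $\mathcal G$ of graphs with $m'$ edges such that $\pi_n=\mathbb P(G_{m'}\in\mathcal G)\to1$ and

$$
h_{G'}(Y_{G'})\ge\frac N4\int_0^{c'}\log(2\pi e\,\eta(y))\,dy-o(N)\quad\text{uniformly in }G'\in\mathcal G.
$$

Let $\mathbb Q$ be the law conditioned on $G_{m'}\in\mathcal G$. Laws given the order are the same under $\mathbb P$ and $\mathbb Q$. Moreover, $\mathbb Q$ is invariant under permutations of $f_{m+1},\dots,f_{m'}$. The entropies in the rest of this step are computed under $\mathbb Q$.

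The normal law maximises entropy for a given variance. The chain rule, (B.4) and the reverse Fatou lemma therefore give

$$
h(Y_{G_m}\mid\text{order})\le\frac p2\log(2\pi e)+\frac12\sum_{k<m}\log\frac{2\pi eV_k}{\pi_n}\le\frac N4\int_0^c\log(2\pi e\,\eta(y))\,dy+o(N).
$$

Subtract this from the previous bound. Since $\eta$ is nonincreasing,

$$
h(Y_{f_{m+1}},\dots,Y_{f_{m'}}\mid\mathcal F_m)\ge\frac{m'-m}2\log(2\pi e\,\eta(c'))-o(N).
$$

Further conditioning on $x'$ leaves this entropy unchanged. Conditioning also on $U$ lowers it by at most $p\log4=o(N)$. Subadditivity and the permutation invariance then give

$$
h(Y_f\mid\mathcal H)\ge\tfrac12\log(2\pi e\,\eta(c'))-o(1).
$$

As $\widehat Y_f$ is $\mathcal H$-measurable and $\mathbb E_{\mathbb Q}R_f^2\le V_m/\pi_n\le\eta(c)+o(1)$,

$$
\begin{aligned}
\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathcal L(R_f\mid\mathcal H)\,\|\,\mathbf N(0,\eta(c))\big)
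&=-h(Y_f\mid\mathcal H)+\tfrac12\log(2\pi\eta(c))+\frac{\mathbb E_{\mathbb Q}R_f^2}{2\eta(c)}\\
&\le\tfrac12\log\frac{\eta(c)}{\eta(c')}+o(1).
\end{aligned}
$$

Apply Pinsker's inequality, use $d_{\rm TV}(\mathbb P,\mathbb Q)\to0$, and let $c'\downarrow c$. This proves (B.5).

Taking $U$ constant gives part (b). Since $\mathbb ER_f^4$ is bounded, part (a) follows for $c<2$.

**Step 3: finitely many entries.** Let $c<2$, and put $R'_{ij}=Y_{ij}(x')-\widehat Y_{ij}$. We show that for fixed $k$ the variables $R_{ij},R'_{ij}$, $1\le i<j\le k$, converge jointly to i.i.d. $\mathbf N(0,\eta(c))$ variables.

Let $g$ be bounded and continuous on $\mathbb R^2$, with mean zero under $\mathbf N_2(0,\eta(c)I)$. Define

$$
\Gamma_g=\max_{s,s'\in\{\pm1\}^p}\frac1{p(p-1)}\sum_{i\ne j}s_is'_j\,g(R_{ij},R'_{ij}).
$$

Take $U$ to be a maximising pair $(s,s')$, and let $(i,j)$ be $f$ with a random orientation. Then

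$$
\mathbb E\Gamma_g=\mathbb E\,s_is'_j\,g(R_f,R'_f)+o(1).
$$

By (B.5), we may replace $R_f$ here by an independent $\mathbf N(0,\eta(c))$ variable, at a cost of $o(1)$. By (B.5) with $x$ and $x'$ interchanged, we may then do the same for $R'_f$. Hence $\mathbb E\Gamma_g\to0$.

Now consider $\mathbb E\prod_{i<j\le k}g_{ij}(R_{ij},R'_{ij})$ for arbitrary bounded continuous $g_{ij}$. The law of the array is invariant under relabelling nodes, so we may average the product over all $k$-tuples of distinct nodes. Replace the factors by their Gaussian means, one at a time.

Consider the factor being replaced, and fix the other $k-2$ nodes. The remaining factors form a bounded function of its first node times a bounded function of its second. The maximum defining $\Gamma_g$ is unchanged if taken over $[-1,1]^p\times[-1,1]^p$. So each replacement costs $O(\mathbb E\Gamma_g)=o(1)$, where $g$ is the centred factor. This proves the joint convergence.

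**Step 4: linear combinations.** Fix $a,a'\in\mathbb R$ and put $A_{ij}=aR_{ij}+a'R'_{ij}$. Grouping terms by their pattern of equal indices gives

$$
\mathbb E\Big(\sum_{i<j}H_{ij}A_{ij}\Big)^k=2^{-k}\sum_K\operatorname{inj}(K,H)\ \mathbb E\prod_{uv\in K}A_{uv}. \tag{B.6}
$$

Here $K$ ranges over the finitely many loopless multigraphs with $k$ labelled oriented edges and no isolated vertices. The coefficient $\operatorname{inj}(K,H)$ is the sum of $\prod_{uv\in K}H_{\iota(u)\iota(v)}$ over injections $\iota$ of the vertices of $K$ into $[p]$.

Changing the signs of both $x_i$ and $x'_i$ preserves the joint law and negates every $A_{ij}$ at node $i$. So only multigraphs with all degrees even contribute to (B.6). Such a multigraph splits into edge-disjoint closed walks of lengths $l_1,l_2,\ldots\ge2$. Let $|H|$ be the entrywise absolute value of $H$. Summing over the indices of each walk freely gives

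$$
|\operatorname{inj}(K,H)|\le\prod_r\operatorname{tr}|H|^{l_r}\le\|H\|_F^k=(\sqrt2\,b)^k .
$$

If $c\ge2$, the case $k=2$ gives $\mathbb ER_H^2=b^2\,\mathbb ER_{12}^2\to0$, which proves (c).

If $c<2$, Step 3 and the boundedness of all moments show that each expectation on the right of (B.6) converges to its value for an i.i.d. normal array. By the method of moments, $(R_H,R'_H)$ converges to two independent $\mathbf N(0,b^2\eta(c))$ variables.

Let $\varphi(s)=\mathbb E[e^{\mathrm isR_H}\mid G,Y_G]$. Since $\mathbb E|\varphi(s)|^2=\mathbb Ee^{\mathrm is(R_H-R'_H)}$, we obtain

$$
\mathbb E\big|\varphi(s)-e^{-s^2b^2\eta(c)/2}\big|^2\to0\qquad\text{for every }s.
$$

This proves (c). ∎

### B.4 Proofs in Section 3

*Proof of Proposition 2.* Write $T_0=T(\mathbf X)$ and $T_k=T(\widetilde{\mathbf X}^{(k)})$. Let $U$ be an independent uniform variable on $[0,1]$. By exchangeability,

$$
\frac{\#\{0\le k\le M:T_k>T_0\}+U\,\#\{0\le k\le M:T_k=T_0\}}{M+1}
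$$

is exactly uniform under every null distribution. It never exceeds pVal. Rejecting when it is at most $\alpha$ gives a similar test that rejects whenever (1.1) does. ∎

*Proof of Theorem 2.* By Markov's inequality, there are sets of graphs with probability tending to one such that Theorem 1(c) holds along every deterministic sequence chosen from them. Fix such a sequence. Put $\sigma=b\sqrt{\eta(c)}$ and let $\xi\sim\mathbf N(0,1)$.

**The likelihood ratio.** Since $\operatorname{tr}H=0$, for every fixed $s$,

$$
\mathbb Ee^{sY_H}=\det(I-sH/\sqrt n)^{-n/2}\to e^{s^2b^2/2}. \tag{B.7}
$$

Let $\bar X$ be the sample mean. The likelihood ratio of $P_H$ to $\mathbf N_p(0,I)$ is

$$
\Lambda=\det(I-H/\sqrt n)^{(n+1)/2}\exp\Big(Y_H+\frac{n+1}{2\sqrt n}\bar X^\top H\bar X\Big)=\exp\big(Y_H-b^2/2+o_P(1)\big).
$$

Together with $\mathbb E\Lambda=1$ and (B.7), this gives $\mathbb E|\Lambda-e^{Y_H-b^2/2}|\to0$.

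By (B.7), Jensen's inequality and Cauchy–Schwarz, every fixed exponential moment of $\widehat Y_H$ and $R_H$ is bounded for large $n$. Let $g$ be continuous at $\sigma\xi$ almost surely, with $|g(r)|\le Ce^{|r|}$. Theorem 1(c) gives

$$
\mathbb E[e^{\widehat Y_H}g(R_H)]=\mathbb Ee^{\widehat Y_H}\cdot\mathbb Eg(\sigma\xi)+o(1).
$$

The choice $g=\exp$ shows that $\mathbb Ee^{\widehat Y_H}\to e^{(b^2-\sigma^2)/2}$. Hence

$$
\mathbb E\big[e^{\widehat Y_H-b^2/2}g(R_H)\big]\to e^{-\sigma^2/2}\,\mathbb Eg(\sigma\xi). \tag{B.8}
$$

**The upper bound.** The model $\mathcal M_G$ is an exponential family with open natural parameter space, so $\Psi$ is complete. Every similar test therefore satisfies $\mathbb E[\phi\mid\Psi]=\alpha$ (Lehmann and Romano, 2005, Section 4.3). Pointwise,

$$
\phi\,e^{R_H}\le\phi\,e^{\sigma z_\alpha}+(e^{R_H}-e^{\sigma z_\alpha})_+ .
$$

Multiply by the $\Psi$-measurable factor $e^{\widehat Y_H-b^2/2}$ and take expectations. Uniformly over similar tests,

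$$
\mathbb E_{P_H}\phi\le\mathbb E\Big[e^{\widehat Y_H-b^2/2}\big\{\alpha e^{\sigma z_\alpha}+(e^{R_H}-e^{\sigma z_\alpha})_+\big\}\Big]+o(1).
$$

By (B.8), the right side tends to

$$
e^{-\sigma^2/2}\,\mathbb E\big[e^{\sigma\xi}\mathbf 1\{\xi>z_\alpha\}\big]=\Phi(\sigma-z_\alpha).
$$

**Attainment.** If $c\ge2$, this limit is $\alpha$, which the constant test attains.

If $c<2$, comparing $Y_H$ across co-sufficient copies is the same as comparing $R_H$. The limit law in Theorem 1(c) is continuous, so the conditional distribution functions converge uniformly, in probability. As $M\to\infty$, it follows that

$$
\mathrm{pVal}=1-\Phi(R_H/\sigma)+o_P(1).
$$

The power is therefore $\mathbb E[e^{Y_H-b^2/2}\mathbf 1\{R_H>\sigma z_\alpha\}]+o(1)$, which tends to $\Phi(\sigma-z_\alpha)$ by (B.8). This proves (b). With Proposition 2, it also completes the proof of (a). ∎

*Proof of Corollary 1.* With $n+1$ observations, residual rotation leaves column $i$ unchanged whenever $|N_i|\ge n$ (Lin et al., 2023, Algorithm 1). By (F5), this holds for all $i$ with probability tending to one. Every copy then equals the data, so $\mathrm{pVal}=1$. The second assertion is Theorem 2(b). ∎

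### B.5 Proofs of the lemmas

*Proof of Lemma 1.* Fix $0<\gamma<\min(c,2)$ and define

$$
q_0=\frac t{1+t},\qquad 1-q_{\ell+1}=s_\gamma\Big(1+t,\frac{q_\ell}{1-q_\ell}\Big).
$$

The update is increasing, $q_1>q_0$, and its fixed-point equation is (B.1) with $c=\gamma$. Since $q_0<q(\gamma,t)$, we have $q_\ell\uparrow q(\gamma,t)$.

Consider a complete $\lfloor\gamma n\rfloor$-ary tree of depth $\ell$ with root $o$. Suppose $Y$ is observed on its edges and $Z_t$ on its nodes. We construct from these observations a unit vector $w_o$ with two properties:

- the law of $(x_o,w_o)$ is invariant under simultaneous orthogonal transformations;
- $x_o^\top w_o/\sqrt n\to\sqrt{q_\ell}$ in probability, and hence in $L^2$.

For $\ell=0$, normalise the block $Z_{t,o}$ of $Z_t$.

For the induction step, write $q=q_\ell$. The pairs $(x_j,w_j)$ at the children of $o$ are i.i.d. and independent of $(x_o,Z_{t,o})$. Given $w_j$, the component of $x_j$ orthogonal to $w_j$ has a uniform direction. Using fresh randomness, construct $g_j\sim\mathbf N_n(0,I)$, independent of $w_j$, whose component orthogonal to $w_j$ has that same direction. The induction hypothesis gives

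$$
x_j=\sqrt{qn}\,w_j+\sqrt{1-q}\,g_j+\delta_j,\qquad\mathbb E\|\delta_j\|^2=o(n).
$$

Let $W$ have rows $w_j^\top$, and put $\xi_j=g_j^\top x_o/\|x_o\|$. Then $\xi$ is standard normal and independent of $(W,x_o,Z_{t,o})$. Since $x_o$ is independent of each $\delta_j$, the observed vector $y=(Y_{oj})_j$ satisfies

$$
y=\sqrt q\,Wx_o+\sqrt{1-q}\,\xi+\epsilon,\qquad\mathbb E\|\epsilon\|^2=o(n).
$$

Define

$$
K=\Big((1+t)I+\frac q{1-q}W^\top W\Big)^{-1},\qquad\hat x=K\Big(Z_{t,o}+\frac{\sqrt q}{1-q}W^\top y\Big),\qquad w_o=\frac{\hat x}{\|\hat x\|}.
$$

The norm of $KW^\top$ is bounded by a constant depending only on $q$. Deleting $\epsilon$ therefore changes $\hat x$ by $o_P(\sqrt n)$.

After this deletion, given $W$, the vector $\hat x$ is the posterior mean in a Gaussian linear model with posterior covariance $K$. So $\hat x$ and $x_o-\hat x$ are conditionally independent centred normal vectors, with covariances $I-K$ and $K$. Both $\|\hat x\|^2/n$ and $x_o^\top\hat x/n$ thus equal $1-\operatorname{tr}K/n+o_P(1)$, which tends to $q_{\ell+1}$ by (F2). The construction commutes with orthogonal transformations, so the induction is complete.

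The estimator $\sqrt{q_\ell n}\,w_o$ of $x_o$ has mean squared error $n(1-q_\ell+o(1))$. By (F5), all but $o_P(p)$ nodes are roots of such trees. Estimate $x_i$ by zero at the other nodes.

For two roots $1,2$ with disjoint trees, invariance gives $\mathbb E[x_iw_i^\top]=(\sqrt{q_\ell}+o(1))\,n^{-1/2}I$. Hence $\zeta=\sqrt n\,w_1^\top w_2$ satisfies $\mathbb E\zeta^2=1$ and $\mathbb E\zeta Y_{12}\to q_\ell$. The estimator $q_\ell\zeta$ of $Y_{12}$ has mean squared error $1-q_\ell^2+o(1)$.

Letting $\ell\to\infty$ and $\gamma\uparrow\min(c,2)$ proves both bounds. ∎

*Proof of Lemma 2.* For $u>0$ let $S(u)=(I+J^\top J/u)^{-1}$, with $n\times n$ blocks $S_{ij}(u)$. Let $\rho(u)$ be the unique positive root of

$$
\frac1\rho=1+\frac c{u+2\rho}. \tag{B.9}
$$

Then $\rho(0+)=\rho_*$ and $\rho(\infty)=1$.

**Step 1: a resolvent bound.** We show that for fixed $u$,

$$
\frac1p\sum_i\Big(\frac{\operatorname{tr}S_{ii}(u)}n-\rho(u)\Big)_+=o_P(1). \tag{B.10}
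$$

Deleting rows of $J$ increases $S(u)$ in the positive semidefinite order. So it suffices to bound the root block for a tree supplied by (F5).

For fixed $x$, the matrix $S(u)$ is the posterior covariance of a standard normal vector $g$, given $Jg$ observed with noise of variance $u$. Let $S_j$ be the root block for the subtree at a child $j$ of the root $o$. Integrating out the subtrees gives

$$
S_o=\Big(I+\sum_j\frac{x_jx_j^\top/n}{u+x_o^\top S_jx_o/n}\Big)^{-1}.
$$

Suppose that $\operatorname{tr}S_j/n\le\rho_\ell+o_P(1)$, starting from $\rho_0=1$. The matrix $S_j$ is independent of $x_o$ and lies between $0$ and $I$. Hence $(x_o^\top S_jx_o-\operatorname{tr}S_j)/n$ has mean zero and variance at most $2/n$.

For fixed $\varepsilon>0$, all but $o_P(n)$ of the denominators are therefore at most $u+\rho_\ell+\varepsilon$. Altering the exceptional terms changes $\operatorname{tr}S_o$ by at most their number. By (F2), and since $\varepsilon$ is arbitrary,

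$$
\operatorname{tr}S_o/n\le\rho_{\ell+1}+o_P(1),\qquad\rho_{\ell+1}=s_\gamma\big(1,1/(u+\rho_\ell)\big).
$$

The sequence $\rho_\ell$ decreases to the root of (B.9) with $c=\gamma$. Letting $\ell\to\infty$ and $\gamma\uparrow c$ proves (B.10).

Let $\Pi$ be the projection onto $\ker J$. We have $\Pi\preceq S(u)$ for every $u$, and $\operatorname{tr}\Pi\ge N-D=N(\rho_*+o(1))$. With (B.10), these facts give

$$
\frac1p\sum_j\Big|\frac{\operatorname{tr}\Pi_{jj}}n-\rho_*\Big|=o_P(1). \tag{B.11}
$$

**Step 2: good events at every node.** Fix a node $i$. Let $\Pi^{(i)}$ be the projection onto the orthogonal complement of the rows not involving $i$. It is the identity on block $i$, it depends only on $(G-i,x_{-i})$, and $\Pi^{(i)}\succeq\Pi$. Define

$$
Q_{jk}=x_i^\top\Pi^{(i)}_{jk}x_i/n\qquad(j,k\ne i),
$$

so that $0\preceq Q\preceq(\|x_i\|^2/n)I$. Call a node $j$ *low* if $\operatorname{tr}\Pi^{(i)}_{jj}<\rho_*n/2$. Call a pair $j\ne k$ *heavy* if $|Q_{jk}|>n^{-2}$.

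Let $\varepsilon>0$ be a small absolute constant. Let $E_i$ be the event that $|N_i|\le2n$ and at most $\varepsilon p$ nodes are low. Since $m$ is fixed, $E_i$ is determined by $(G-i,x_{-i})$. By (F5), (B.11) and $\Pi^{(i)}\succeq\Pi$, all the $E_i$ hold simultaneously with probability tending to one.

We claim that, outside an event of probability $o(1/p)$, $E_i$ implies the following.

1. $\|x_i\|^2\le2n$, and $Q_{jj}\ge\rho_*/4$ for every $j\ne i$ that is not low.
2. $N_i$ contains at most $4\varepsilon n$ low nodes and at most one heavy pair.
3. The matrix with rows $x_j^\top$, $j\in N_i\cup\{i\}$, has norm at most $3\sqrt n$. Every submatrix of at most $5\varepsilon n$ rows has least singular value at least $\sqrt n/2$.

By (F4), item 1 fails with probability at most $pe^{-c_0n}$ for some $c_0>0$. Item 3 fails with exponentially small probability, by (F4) and a union bound over sets of rows, provided $\varepsilon$ is small enough.

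For item 2, condition on $(G-i,x)$. Then $N_i$ is a uniformly random subset of known size at most $2n$. Its number of low nodes is hypergeometric with mean at most $3\varepsilon n$, so it exceeds $4\varepsilon n$ with exponentially small probability.

If $\|x_i\|^2\le2n$, each row of $Q$ has squared norm at most $4$. Each node then lies in at most $4n^4$ heavy pairs. Treating disjoint and overlapping pairs separately, the probability that $N_i$ contains two heavy pairs is at most

$$
(4n^4p)^2\Big(\frac{2n}{p-1}\Big)^4+p\,(4n^4)^2\Big(\frac{2n}{p-1}\Big)^3=O(n^{12}/p^2).
$$

All these probabilities are $o(1/p)$ under Condition 1. Hence items 1–3 hold at every node with probability tending to one.

**Step 3: the trace of the inverse.** Let $w$ be a unit vector indexed by $N_i\cup\{i\}$. The squared distance from $w_ir_{ii}/\sqrt2+\sum_{j\in N_i}w_jr_{ij}$ to the span of the rows not involving $i$ equals

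$$
\frac1n\Big\|\sum_{j\in N_i\cup\{i\}}w_jx_j\Big\|^2+\sum_{j,k\in N_i}w_jw_kQ_{jk}. \tag{B.12}
$$

Let $\mathcal B$ consist of $i$, the low nodes of $N_i$, and the heavy pair in $N_i$ if there is one. Then $|\mathcal B|\le5\varepsilon n$ for large $n$. Write $w=w_{\mathcal B}+w'$, where $w'$ vanishes on $\mathcal B$.

By item 3, the square root of the first term in (B.12) is at least $\|w_{\mathcal B}\|/2-3\|w'\|$.

In the second term, every off-diagonal entry with an index outside $\mathcal B$ is at most $n^{-2}$ in absolute value. The block indexed by $\mathcal B\setminus\{i\}$ is positive semidefinite. So the second term is at least $\rho_*\|w'\|^2/4-2/n$, and it is also nonnegative.

Use the first bound if $\|w'\|\le1/10$ and the second otherwise. In both cases (B.12) is at least $\kappa$ for large $n$.

It follows that every row of $J$ is at squared distance at least $\kappa$ from the span of all other rows. The diagonal entries of $(JJ^\top)^{-1}$ are the reciprocals of these squared distances. Hence $\operatorname{tr}(JJ^\top)^{-1}\le D/\kappa$.

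**Step 4: the determinant.** Put

$$
\psi(u)=\frac c2\log\Big(1+\frac{2\rho(u)}u\Big)+\rho(u)-1-\log\rho(u).
$$

By (B.9), $\psi'(u)=-(1-\rho(u))/u$ and $\psi(\infty)=0$. Fix $v>0$. Applying (B.10) on compact intervals, and dropping the nonnegative tail of the integral, gives

$$
\log\det(I+J^\top J/v)=\int_v^\infty\big(N-\operatorname{tr}S(u)\big)\frac{du}u\ge N\big(\psi(v)-o_P(1)\big).
$$

Since $\log\lambda\ge\log(\lambda+v)-v/\lambda$ for $\lambda>0$, Step 3 yields

$$
\frac1N\log\det JJ^\top\ge\frac c2\log v+\psi(v)-\frac{cv}{2\kappa}-o_P(1).
$$

The deterministic part of the right side tends to $\chi$ as $v\downarrow0$. ∎

*Proof of Lemma 3.* The graph is fixed throughout. Let $V=Y_G+\sqrt\Delta\,\xi$, where $\Delta>0$ and $\xi$ is an independent standard normal vector. Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $J(x)J(x)^\top$.

Fix $t\ge\tau$ and put $w=1/(1+t)$. Write $x=\hat x+\sqrt w\,g$, where $\hat x=\mathbb E[x\mid Z_t]$ and $g$ is standard normal and independent of $Z_t$. The vector $\hat x$ has the law of $\sqrt{1-w}\,x$. Since $Y_G$ is quadratic,

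$$
V=\mathbb E[V\mid Z_t]+\sqrt w\,J(\hat x)g+w\,Y_G(g)+\sqrt\Delta\,\xi .
$$

The vector $Y_G(g)$ has identity covariance and is uncorrelated with $g$. The best estimator of $x$ that is affine in $V$, given $Z_t$, therefore shows that

$$
Nw-\operatorname{mmse}(x\mid V,Z_t)\ge w^2\,\mathbb E\sum_k\frac{(1-w)\lambda_k}{w(1-w)\lambda_k+w^2+\Delta}.
$$

Put $v=1/(1+\tau)$ and $\nu_k=(1-v)\lambda_k$. Each summand is increasing in $(1-w)\lambda_k$, which is at least $\nu_k$. By data processing, (F1) and $dt=-dw/w^2$,

$$
h(V\mid Z_\tau)-\frac D2\log(2\pi e\Delta)=I(V;x\mid Z_\tau)\ge\frac12\,\mathbb E\sum_k\int_0^v\frac{\nu_k\,dw}{w\nu_k+w^2+\Delta}.
$$

For $\nu>0$,

$$
\frac\nu{w\nu+w^2+\Delta}\ge\frac{\nu+2w}{w\nu+w^2+\Delta}-\frac2{\nu+w},
$$

so the integral is at least $\log(v\nu/\Delta)-\log(1+v/\nu)$. The terms in $\log\Delta$ cancel. Using $v/\nu_k=1/(\tau\lambda_k)$ and $h(V)=I(V;Z_\tau)+h(V\mid Z_\tau)$, we obtain

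$$
h(V)\ge I(V;Z_\tau)+\frac D2\log\big(2\pi e\,v(1-v)\big)+\frac12\,\mathbb E\sum_k\big[2\log\lambda_k-\log(\lambda_k+1/\tau)\big].
$$

Finally let $\Delta\downarrow0$. Relative entropy is lower semicontinuous under weak convergence, so $\liminf I(V;Z_\tau)\ge I(Y_G;Z_\tau)$. The same property, applied to relative entropy with respect to $\mathbf N_D(0,I)$, gives $\limsup h(V)\le h(Y_G)$, because second moments converge. Since $v(1-v)=\tau/(1+\tau)^2$, the lemma follows. ∎
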